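# Compounding Moves into a Neighborhood with a Constant Locality Gap: A Study on the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Very large scale neighborhoods are used in the hope that their local optima are better than those of small neighborhoods. This paper confirms that hope, in the worst case, for the symmetric metric traveling salesman problem. We construct a neighborhood, defined by positions in the current tour alone, in which every local optimum is within an absolute constant factor of the shortest tour. The neighborhood can be searched exactly in $O(n^5)$ time: the search returns a shorter neighbor, not necessarily the shortest one, or establishes that there is none. The constant that we prove is very large, namely $10^{39}$. A subneighborhood, searched in $O(n^3)$ time by shortest paths in acyclic improvement graphs, already guarantees the factor $2\ln n$. To our knowledge, the best earlier guarantee for a distance-independent neighborhood with a polynomial search was $O(n^{1/k})$, for $k$-opt with fixed $k$. We also show that every distance-independent neighborhood of polynomial size has local optima that are $n^{\Omega(1)}$ times too long.

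*(Very large scale neighborhood search; Traveling salesman problem; Locality gap)*

## 1 Introduction

In this paper, we ask how good the local optima of an efficiently searchable neighborhood can be for the traveling salesman problem (TSP). A tour is presented as a sequence $T=(v_1,\dots,v_n)$ of cities. Distances $d$ are symmetric, $d(T)$ is the length of $T$, and $\mathrm{OPT}$ is the length of a shortest tour.

As in Deineko and Woeginger [7], a *neighborhood* is given for each $n$ by a set of permutations of the positions $1,\dots,n$. This set does not depend on the distances. An *exact search* returns a shorter neighbor of $T$ if one exists, and otherwise reports that $T$ is locally optimal. This is the requirement of polynomial local search [13], and it is weaker than finding a shortest neighbor. The *locality gap* is the supremum of $d(T)/\mathrm{OPT}$ over all local optima $T$ of all $n$-city instances that satisfy the triangle inequality.

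Both requirements matter. A neighborhood that could depend on the distances could simply contain the tour of Christofides [4]. If the search did not have to be exact, the set of all tours would do.

For 2-opt the locality gap is $\sqrt{n/2}$, as shown by Hougardy et al. [11]. For $k$-opt with fixed $k$, Chandra et al. [3] give a polynomial lower bound and Zhong [19] gives the upper bound $O(n^{1/k})$. Many exponential neighborhoods can be searched in polynomial time (see the surveys [1] and [7]), but we know of no better guarantee for any of them. Without the triangle inequality no bounded guarantee is possible unless P = NP [15].

Our starting point is the work of Ergun, Orlin and Steele-Feldman [8], who build exponential neighborhoods by compounding simple moves and search them through improvement graphs. Their work extends that of Potts and van de Velde [16] and Congram et al. [5]. Compounding independent moves leaves the set of local optima unchanged. Ergun et al. show by example that compounding weakly independent moves removes some local optima. This leaves open whether any form of compounding can remove all the poor ones.

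We show that it can. We compound moves that depend on one another, and obtain the following results.

- The *compounded reinsertion neighborhood* has an exact search in $O(n^3)$ time and a locality gap of at most $2\ln n$ (Theorems 3 and 6).
- Its union with the *merge neighborhood* has an exact search in $O(n^5)$ time and a locality gap of at most $10^{39}$ for every $n$ (Theorem 18). This is our main result.
- Every neighborhood of polynomial size has locality gap $n^{\Omega(1)}$ (Theorem 19).

## 2 Compounded Neighborhoods for the Traveling Salesman Problem

Neighborhoods that eject prescribed cities or subpaths and reinsert them by solving an assignment problem are well known; see [1], [7] and [9]. In the first neighborhood of this section, the search also chooses the subpaths. A shortest path can make this choice, as in [8], but it cannot prevent two subpaths from being sent to the same edge. We define the moves so that such a collision splits the move into two smaller ones.

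Throughout, $v_{n+1}=v_1$ and $e_i=(v_i,v_{i+1})$. The *gain* of a move is the amount by which it shortens the tour.

### 2.1 Compounded Reinsertion Neighborhood for the TSP

A *scheme* is a sequence $(t_0,i_0,t_1,i_1,\dots,t_s,i_s)$ with $s\ge 0$,
$$1\le i_0<i_1<\dots<i_s,\qquad\text{and}\qquad i_s<t_k\le n\ \text{ for all }k.$$
We call the $i_k$ *cuts* and the $t_k$ *targets*. Let
$$c(i,j,t)=d(v_{i+1},v_{t+1})+d(v_j,v_t)-d(e_j)-d(e_t).$$
The *cost* of the scheme is $\sum_{k=0}^s c(i_{k-1},i_k,t_k)$, where $i_{-1}=i_s$.

A scheme with distinct targets is a *compounded reinsertion move*, or CR move. It is applied as follows.

1. Remove the cities $v_{i_0+1},\dots,v_{i_s}$.
2. Reverse the subpath $v_{i_s+1},\dots,v_{t_0}$.
3. For $k=1,\dots,s$, insert the subpath $v_{i_{k-1}+1},\dots,v_{i_k}$ into the edge $e_{t_k}$, with $v_{i_k}$ next to $v_{t_k}$.

The CR neighborhood consists of all tours obtained in this way. The moves with $s=0$ are the 2-opt moves.

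**Proposition 1** *A CR move produces a tour $T'$, and $d(T')-d(T)$ is the cost of its scheme.*

**Proof** Steps 1 and 2 give a tour of the remaining cities that still contains the distinct edges $e_{t_1},\dots,e_{t_s}$. Hence Step 3 gives a tour of all cities. For each $k$, the move deletes $e_{i_k}$ and $e_{t_k}$, and adds $(v_{i_k},v_{t_k})$ and $(v_{i_{k-1}+1},v_{t_k+1})$. •

**Proposition 2** *The cost of any scheme is a sum of the costs of at most $n$ CR moves, which can be found in $O(n^2)$ time.*

**Proof** Read the scheme as a closed walk $t_0,i_0,t_1,\dots,i_s,t_0$. Give a step from a target $t$ to a cut $i$ the cost $d(v_t,v_i)-d(e_t)$. Give a step from $i$ to $t$ the cost $d(v_{i+1},v_{t+1})-d(e_i)$. The walk then has the cost of the scheme. If $t_k=t_l$ with $k<l$, it splits into the closed walks
$$(t_k,i_k,\dots,t_{l-1},i_{l-1})\quad\text{and}\quad(t_0,i_0,\dots,t_{k-1},i_{k-1},t_l,i_l,\dots,t_s,i_s).$$
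In both, the cuts increase and are smaller than all the targets, so both are schemes. We repeat until no target recurs. Each cut ends up in exactly one move. •

### 2.2 The Improvement Graph and the Search Algorithm

For $1\le q<n$ and $1\le i,j\le q$, let $c_q(i,j)=\min_{t>q}c(i,j,t)$. The improvement graph $G_q$ has nodes $0,1,\dots,q$ and the following arcs:

- $(i,j)$ with cost $c_q(i,j)$, for $1\le i<j\le q$;
- $(0,j)$ with cost $c_q(q,j)$, for $1\le j\le q$.

Let $\Delta(T)$ be the least nonnegative number such that every scheme has cost at least $-\Delta(T)$.

**Theorem 3** *For arbitrary symmetric distances, the CR neighborhood has an exact search in $O(n^3)$ time. If $T$ is not locally optimal, the search returns a move with gain at least $\Delta(T)/n$, which is at least $1/n$ times the largest gain of a CR move.*

**Proof** The cost of the path $0,i_0,\dots,i_s=q$ in $G_q$ is the least cost of a scheme with these cuts. We process $q=n-1,\dots,1$. Since $c_q(i,j)=\min\{c_{q+1}(i,j),c(i,j,q+1)\}$ for $q<n-1$, each graph is built in $O(n^2)$ time. It is acyclic, so a shortest path from $0$ to $q$ also takes $O(n^2)$ time. This gives a scheme of minimum cost in $O(n^3)$ time.

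If its cost is nonnegative, then $T$ is locally optimal by Proposition 1. Otherwise we split it by Proposition 2 and return the best of the resulting moves. •

### 2.3 Merge Neighborhood for the TSP

An *interleaving* of two disjoint sequences is an ordering of their union that preserves the order of each. A *merge move* has three steps.

1. Delete at most five edges of $T$. A single city counts as one of the resulting subpaths.
2. Optionally, choose two of the subpaths, orient each in either direction, and replace them by an interleaving.
3. Join the resulting paths into a tour in any way.

Thus a merge move compounds any number of order-preserving insertions with one exchange of bounded size.

**Proposition 4** *A best merge move can be found in $O(n^5)$ time.*

**Proof** There are $O(n^4)$ pairs of disjoint oriented subpaths. For each pair, and each choice of the subpaths that supply the first and the last city, we compute a shortest interleaving. Removing the last city expresses each entry through at most two smaller entries, so the table takes $O(n^4)$ time. Each of the $O(n^5)$ choices of deleted edges then needs constant time. •

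### 2.4 A Logarithmic Locality Gap

From now on the triangle inequality is assumed. For $m<n$, let $r_m=\min_{j>m}d(v_m,v_j)$, and let $\pi(m)>m$ attain the minimum.

**Proposition 5** *Every tour satisfies $d(T)\le 2\sum_{m<n}r_m+n\Delta(T)$.*

**Proof** Write $\Delta=\Delta(T)$, and let $\ell(p,q)$ be the length of the subpath $v_p,\dots,v_q$. We show by induction on $q-p\ge1$ that
$$\ell(p,q)\le d(v_p,v_q)+2\sum_{p<m<q}r_m+(q-p-1)\Delta. \tag{1}$$

Suppose that $i$ is reached from $a$ by repeatedly applying $\pi$, and that (1) holds for each pair $(m,\pi(m))$ on the way. The distance $d(v_a,v_i)$ is at most the sum of the $r_m$ over these pairs. Adding their inequalities therefore gives
$$\ell(a,i)+d(v_a,v_i)\le 2\sum_{a\le m<i}r_m+(i-a)\Delta. \tag{2}$$

Inequality (1) is trivial for $q=p+1$. For $q>p+1$, we divide the positions $p+1,\dots,q-1$ into blocks $[a_k,i_k]$, $k=1,\dots,s$. Put $i_0=p$ and $a_k=i_{k-1}+1$. Let $i_k$ be the last position below $q$ in the sequence $a_k,\pi(a_k),\pi^2(a_k),\dots$. We stop when $i_s=q-1$. By induction, (2) holds for every block.

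The targets $t_0=q$ and $t_k=\pi(i_k)\ge q$ complete these cuts to a scheme. Its term for $k=0$ equals $d(v_p,v_q)-d(e_p)$. By the triangle inequality, its term for $k\ge1$ is at most $d(v_{a_k},v_{i_k})+2r_{i_k}-d(e_{i_k})$. Since the scheme costs at least $-\Delta$,
$$\sum_{k=0}^s d(e_{i_k})\le \Delta+d(v_p,v_q)+\sum_{k=1}^s\big(d(v_{a_k},v_{i_k})+2r_{i_k}\big).$$
Add $\sum_k\ell(a_k,i_k)$ to both sides and apply (2). Since $\sum_k(i_k-a_k)\le q-p-2$, this proves (1).

Finally, (2) with $a=1$ and $i=n$ proves the proposition. •

The sum of the $r_m$ is the cost of a greedy online tree, which is bounded by a standard packing argument [12], [17].

**Theorem 6** *The locality gap of the CR neighborhood is at most $2\ln n$.*

**Proof** At a local optimum $\Delta(T)=0$, by Proposition 2. Let $r$ be the $k$-th largest of the $r_m$. The cities with the $k$ largest values, together with $v_n$, are at pairwise distance at least $r$. Hence $(k+1)r\le\mathrm{OPT}$. It follows that $\sum_m r_m\le(\frac12+\dots+\frac1n)\,\mathrm{OPT}\le \mathrm{OPT}\cdot\ln n$, and Proposition 5 applies. •

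## 3 Tours That Run Along a Line

The logarithm is removed in two steps. In this section, we show that a merge move improves any tour that passes repeatedly along an almost straight part of the metric space. In Section 4, we show that such a part must exist when the bound of Proposition 5 is too weak.

We write $|X|$ for the Lebesgue measure of $X\subseteq\mathbb R$. We use the Hardy–Littlewood maximal inequality in the following form. For a Borel set $E$ and $\beta>0$,
$$\Big|\bigcup\{I: I\text{ is an open interval and }|E\cap I|>\beta|I|\}\Big|\le 2|E|/\beta. \tag{3}$$

### 3.1 Corridors

Fix $\delta=10^{-8}$, $K=10^6$ and $L=3400$. The edge $e_i$ has *tail* $v_i$ and *head* $v_{i+1}$. The words "first" and "earlier" refer to the order $e_1,\dots,e_n$.

Let $U$ be a set of cities, and let $f:U\to\mathbb R$ satisfy $|f(x)-f(y)|\le d(x,y)$. We call $f(x)$ the *level* of $x$. For an edge $e$ with both ends in $U$, its *span* is the closed interval between the levels of its ends. Its *width* $|e|$ is the length of its span. It *passes* the levels in the interior of its span. An edge of $T$ with both ends in $U$ is *local*.

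Given $\tau>0$, a local edge $e$ is *clean* if $|e|\ge\tau$ and
$$d(x,y)\le |f(x)-f(y)|+\delta\cdot\operatorname{diam}\big(\operatorname{span}(e)\cup\{f(x),f(y)\}\big)\quad\text{for all }x,y\in U. \tag{4}$$
Informally, $U$ looks like a line around $e$ at every scale from $|e|$ upward.

A *$\tau$-corridor* consists of $U$, $f$, a nonempty bounded open interval $W$, and a Borel set $E\subseteq W$ with $|E|\le\delta|W|$, such that the following hold.

- **(C1)** If $x\in U$ and $f(x)\in W$, then $x\ne v_1$ and both tour edges at $x$ are local.
- **(C2)** Every local edge has width at most $L|W|$, and the span of some local edge contains $W$.
- **(C3)** Every level in $W\setminus E$ is passed by at least three local edges, and the first three of these are clean.

For the rest of this section we fix a $\tau$-corridor. We add to $E$ the finitely many levels of cities that lie in $W$. A merge move is *profitable* if its gain is at least $\delta\tau$.

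### 3.2 Replacing Three Strands by One

Let $J$ be an open interval. An *ascending chain* over $J$ is a nonempty set of local edges whose spans meet $J$, such that every edge has its head above its tail and later edges have strictly higher heads. *Descending chains* are defined symmetrically. A chain *covers* the union of its spans. Its *stretch* is the subpath of $T$ from its first edge to its last, inclusive. Between the edges of the chain, the stretch may leave $U$.

The reconnection in the next proof is in the spirit of the patching lemma in [2].

**Proposition 7** *Let $A_1,A_2,A_3$ be chains over $J=(a,b)$ with pairwise edge-disjoint stretches, all of whose edges have width at most $K|J|$. Suppose that*

- *$A_1$ is a single edge and covers $J$;*
- *$A_2$ consists of clean edges and covers at least one fifth of $J$;*
- *$A_3$ covers $J$.*

*Then there is a profitable merge move.*

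**Proof** Replace each chain by a minimal subset that covers the same part of $J$. Read the stretch of a descending chain backwards. Each chain then consists of edges $(x_0,y_0),\dots,(x_p,y_p)$, in order along its stretch, with $f(x_j)<f(y_j)$.

Minimality has three consequences. Both $f(x_j)$ and $f(y_j)$ increase strictly with $j$. No level lies in three spans of one chain. All the levels $f(x_j)$ and $f(y_j)$, except possibly $f(x_0)$ and $f(y_p)$, lie in $J$. Thus the total width $\omega$ of the three chains satisfies
$$\omega\le K|J|+2(2+2K)|J|\le 9K|J|.$$

*The move.* Delete all edges of the three chains. Inside a stretch there remain the *pieces* from $y_{j-1}$ to $x_j$, for $1\le j\le p$. Outside the stretches there remain three *outer paths*, possibly single cities. Their six ends are the three *lower ends* $x_0$ and the three *upper ends* $y_p$.

We reconnect these paths with edges that we call *links*. We link two lower ends to each other, and two upper ends to each other. From the third lower end we go through all the pieces, in order of the levels of their first cities, to the third upper end.

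The ends can be chosen so that the result is a tour. There are two cases.

- Each outer path has a lower and an upper end. Link the lower ends of the first and second paths, and the upper ends of the second and third.
- Exactly one outer path has a lower and an upper end. Link its lower end to the path with two lower ends, and its upper end to the path with two upper ends.

The resulting tour $T'$ arises from a merge move. That move deletes $A_1$ and the first and last edges of $A_2$ and $A_3$, and interleaves the interiors of the last two stretches if both are nonempty.

*The widths.* For one chain, consider the numbers
$$f(x_0)-a,\qquad f(x_j)-f(y_{j-1})\ \ (1\le j\le p),\qquad b-f(y_p).$$
Their sum is $|J|$ minus the width of the chain. Their positive parts sum to the measure of the part of $J$ that the chain does not cover.

By the triangle inequality on the line, the total width of the links is at most $|J|$ plus the absolute values of these numbers, summed over the three chains. Since $|u|=-u+2\max(u,0)$, this total is at most
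$$|J|+(\omega-3|J|)+2\cdot\tfrac45|J|=\omega-\tfrac25|J|.$$

*The lengths.* Call the length of an edge minus its width its *excess*. Excesses are nonnegative. A link between two pieces of $A_3$ is itself a deleted edge of $A_3$, so its excess cancels in $d(T')-d(T)$.

A link at a piece of $A_2$ shares an end with some $e\in A_2$. By (4), its excess is at most $\delta$ times the sum of $|e|$ and its own width. Each $e$ is used for at most two links, so these excesses sum to at most $3\delta\omega\le27\delta K|J|$.

At most four links remain, namely those at the outer paths. By (4), applied to any edge of $A_2$, each has excess at most $\delta(2K+1)|J|\le3\delta K|J|$. Therefore
$$d(T)-d(T')\ge\big(\tfrac25-39\delta K\big)|J|=|J|/100.$$
Any $e\in A_2$ satisfies $\tau\le|e|\le K|J|$, so the gain is at least $\delta\tau$. •

### 3.3 Finding the Three Strands

Let $J\subseteq W$ be an open interval. A *$J$-excursion* is a maximal run of consecutive local edges whose spans meet $J$ and whose intermediate cities have their levels in $J$. Every local edge whose span meets $J$ lies in exactly one excursion. By (C1), the first and last cities of an excursion have levels outside $J$. The excursion is *crossing* if they lie on opposite sides of $J$. An edge whose span contains $J$ is a crossing excursion by itself.

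**Proposition 8** *Suppose that no merge move is profitable. Let $J\subseteq W$ be an open interval with $|E\cap J|\le|J|/20$. Let $G$ be a set of one or two local edges whose spans contain $J$, and let $g\in G$. Suppose that $g$, and every local edge outside $G$ whose span meets $J$, has width at most $K|J|/3$.*

*Then, apart from the edges of $G$, exactly one $J$-excursion meets the open middle third of $J$, and it is crossing.*

**Proof** We consider only excursions other than the edges of $G$. Let $J'$ be the lower or the upper open third of $J$. A subpath of an excursion *traverses* $J'$ if its ends lie on opposite sides of $J'$. We claim that there are no two edge-disjoint traversals of $J'$.

Suppose that $P_1$ and $P_2$ are two such traversals, with $P_1$ the earlier. Let $A_3$ consist of the edges of $P_2$ whose spans meet $J'$ and whose heads reach a new record level in the direction of travel. This is a chain covering $J'$.

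For each $s\in J'\setminus E$, mark the first local edge outside $G$ that passes $s$. By (C3), the marked edges are clean. Since $P_1$ passes every such $s$, they all precede $P_2$.

The marked edges whose excursions start below $J$ form an ascending chain, if there are any. Indeed, such an edge goes upward, because its excursion has not yet passed the level for which it was marked. Now let $e$ precede $e'$, where $e'$ was marked for $s'$. The excursion of $e$ has not passed $s'$ by the time it reaches the head of $e$. So the head of $e$ is below $s'$, while the head of $e'$ is above $s'$. Symmetrically, the other marked edges form a descending chain.

Divide each of these two chains into its parts before and after $g$. The four parts together cover $J'\setminus E$, which has measure at least $0.85|J'|$. One part, $A_2$, therefore covers more than one fifth of $J'$. The stretches of $A_1=\{g\}$, $A_2$ and $A_3$ are edge-disjoint. Proposition 7, applied to $J'$, gives a profitable move. This contradiction proves the claim.

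By the claim, there is at most one crossing excursion. A non-crossing excursion that meets the middle third would split at its extreme city into two traversals of an outer third, so there is none. Finally, (C3) shows that some edge outside $G$ passes a level in the middle third. •

**Theorem 9** *If $T$ has a $\tau$-corridor, then some merge move has gain at least $\delta\tau$.*

**Proof** Suppose not. Let $g_1$ be a local edge whose span contains $W$. Apply Proposition 8 with $J=W$ and $G=\{g_1\}$. We obtain a crossing $W$-excursion $S$ that contains every local edge, other than $g_1$, whose span meets the middle third of $W$.

By (3), there is a point $s_1$ in the middle ninth of $W$ such that $|E\cap I|\le|I|/80$ for every open interval $I$ containing $s_1$. Put $\kappa=30L$. Choose the edge $g$ of $S$ that maximizes
$$|g|-\kappa\cdot\operatorname{dist}(s_1,\operatorname{span}(g)),$$
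and put $\lambda=|g|/\kappa\le|W|/30$.

The maximum is positive because $S$ crosses $W$, so the span of $g$ is at distance less than $\lambda$ from $s_1$. Hence this span contains an open interval $J\subseteq(s_1-2\lambda,s_1+2\lambda)$ of length $\lambda$. This interval lies in the middle third of $W$, and $|E\cap J|\le4\lambda/80=|J|/20$. By the choice of $g$, every edge of $S$ whose span meets $J$ has width at most
$$|g|+2\kappa\lambda=90L|J|\le K|J|/3.$$

We may therefore apply Proposition 8 to $J$, with $G=\{g_1,g\}$. It shows that $S$ contains exactly two crossing $J$-excursions, namely $g$ and one other. But $S$ starts and ends on opposite sides of $J$, so this number is odd. This is a contradiction. •

## 4 The Constant Locality Gap

A curve of finite length is almost straight at most locations and scales. This is the theme of the analyst's traveling salesman theorem of Jones [14]. Schul [18] extends it to Hilbert space, and David and Schul [6] prove a version for doubling metric spaces. We borrow their construction of nested cells and their idea of a telescoping sum over scales. We need arbitrary metrics, and a single coordinate that is valid over a whole range of scales, so we prove the required statement directly.

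In this section we number the cities in reverse order, which does not change the merge neighborhood. The numbers of Section 2.4 become $r_v$, the distance from a city $v\ne v_1$ to the nearest *earlier* city. The edge *entering* $v$ is the tour edge with head $v$. Fix
$$\theta=10^{-11},\qquad\eta=\theta^3,\qquad M=2^{44},\qquad C=10^{39},$$
and note that $160/M\le\theta$. Through Theorem 17 we assume that
$$d(T)>C\cdot\mathrm{OPT}\qquad\text{and}\qquad\sum_v r_v\ge\tfrac38\,d(T). \tag{5}$$

### 4.1 Cells

Call $v\neq v_1$ *calm* if $r_v\ge d(T)/(16n)$ and every tour edge with an end within distance $r_v/3$ of $v$ has length at most $16r_v$.

**Proposition 10** *The sum of $r_v$ over the calm cities is at least $d(T)/16$.*

**Proof** The cities that fail the first condition contribute at most $d(T)/16$.

Now fix an end $x$ of a tour edge $e$. Suppose that $u$ is earlier than $v$, that $d(u,x)\le r_u/3$, and that $d(v,x)\le r_v/3$. Then $r_v\le d(u,v)\le(r_u+r_v)/3$, so $r_v\le r_u/2$. Hence the cities that fail the second condition because of $x$ and $e$ contribute at most $2d(e)/16$. Summed over all $x$ and $e$, this is $d(T)/4$. By (5), at least $(\frac38-\frac1{16}-\frac14)\,d(T)$ remains. •

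The *rank* of a calm city $v$ is $\lfloor\log_2r_v\rfloor$, and we put $\rho_v=r_v/50$. Choose a residue class of ranks modulo 45 whose calm cities form a set $\mathcal A$ with
$$\sum_{v\in\mathcal A}\rho_v\ge \frac{d(T)}{16\cdot45\cdot50}>\frac{8\,\mathrm{OPT}}{\eta}. \tag{6}$$
For two cities of $\mathcal A$ with different ranks, the values of $\rho$ differ by a factor of at least $M$.

Embed the cities isometrically in $\ell_\infty^n$ by $v\mapsto(d(v,u))_u$, and continue to write $d$ for the distance. Let $\Gamma$ be the closed polygon that follows a shortest tour. An *arc* is a connected portion of this parametrized curve. The ball $B(z,t)$ consists of the points of $\Gamma$ at distance at most $t$ from $z$.

Let $\mu$ be length on $\Gamma$, counted with multiplicity. Then $\mu(\Gamma)=\mathrm{OPT}$. Moreover, $|f(X)|\le\mu(X)$ for every Borel set $X\subseteq\Gamma$ and every 1-Lipschitz $f:\Gamma\to\mathbb R$.

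For $v\in\mathcal A$, let $z_v$ be a point of $B(v,r_v/4)$ that is closest to the predecessor of $v$ on $T$. Where $\Gamma$ is straight, this choice places $z_v$ between the ends of the edge entering $v$. In order of increasing rank, define the *cell* $Q_v$ as the union of $B(z_v,\rho_v)$ and all cells of lower rank that meet this ball.

**Proposition 11** *We have $B(z_v,\rho_v)\subseteq Q_v\subseteq B(z_v,2\rho_v)\subseteq B(v,0.29r_v)$. Distinct cells of equal rank are disjoint. A cell that meets a cell of higher rank is contained in it.*

**Proof** By induction, a cell of lower rank than $v$ has diameter at most $4\rho_v/M$. This gives the inclusions.

If $u\ne v$ have equal rank, then $d(u,v)\ge\min(r_u,r_v)>0.29(r_u+r_v)$. This gives disjointness.

Finally, let a cell $Q_w$ of lower rank meet $Q_v$. If it meets $B(z_v,\rho_v)$, it lies in $Q_v$ by definition. Otherwise it meets a cell $Q_u$ that was added to this ball. By induction, $Q_w$ and $Q_u$ are nested. Since $Q_u$ meets the ball and $Q_w$ does not, $Q_w\subseteq Q_u\subseteq Q_v$. •

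The cells thus form a forest under inclusion, in which the children of a cell are disjoint. For $Q=Q_v$ we also write $z_Q$ and $\rho_Q$.

### 4.2 Selecting a Cell

For a cell $Q$, let $\Phi(Q)$ be the supremum of $|f(Q)|$ over all 1-Lipschitz $f:\Gamma\to\mathbb R$. Let $\operatorname{rem}(Q)$ be the part of $Q$ outside its children, and put
$$\operatorname{ex}(Q)=\sum_{D\text{ child of }Q}\Phi(D)+\mu(\operatorname{rem}(Q))-\Phi(Q).$$
This is nonnegative by subadditivity of Lebesgue measure. The sets $\operatorname{rem}(Q)$ are disjoint, and the terms in $\Phi$ telescope. Hence $\operatorname{loss}(Q)=\operatorname{ex}(Q)+\mu(\operatorname{rem}(Q))$ satisfies
$$\sum_Q\operatorname{loss}(Q)\le2\,\mathrm{OPT}. \tag{7}$$

A cell $D$ is *central* in a cell $P$ if it is a proper descendant of $P$ and meets $B(z_P,\rho_P/2)$. We define a family $\mathcal O(Q)$ from the top down, starting with $Q$ itself. A child $D$ of a member is added if both of the following hold:

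- $D$ is central in $Q$;
- $D$ is central in at most three cells on the path from $D$ up to and including $Q$.

**Proposition 12** *Some cell $Q$ satisfies $\sum_{D\in\mathcal O(Q)}\operatorname{loss}(D)\le\eta\rho_Q$.*

**Proof** If $D\in\mathcal O(Q)$, then $Q$ is $D$ itself or one of the three lowest ancestors in which $D$ is central. So by (7), the sums in question total at most $8\,\mathrm{OPT}$ over all $Q$. The claim follows from (6). •

We fix this cell $Q$, and write $\rho=\rho_Q$ and $B_0=B(z_Q,\rho/2)$. Generations are counted from $Q$, which has generation 0.

The *stopping cells* are the children of members of $\mathcal O(Q)$ that are not themselves members. They form a disjoint family $\mathcal D$. The rest of $Q$, which we call $R$, is the union of $\operatorname{rem}(D)$ over $D\in\mathcal O(Q)$. Proposition 12 gives, again by telescoping,
$$\mu(R)\le\eta\rho,\qquad\sum_{D\in\mathcal D}\Phi(D)+\mu(R)\le\Phi(Q)+\eta\rho. \tag{8}$$

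**Proposition 13** *Every $z\in B_0\setminus R$ lies in cells of generations 1, 2 and 3. Let $h(z)$ be the value of $\rho$ for the last of these. If $t\ge h(z)$, then every stopping cell that meets $B_0\cap B(z,t)$ has diameter at most $16t/M$.*

**Proof** A stopping cell $D$ that meets $B_0$ is central in $Q$. It is therefore central in at least four cells on the path up to $Q$, and so in a cell $P$ of generation at least 3. This proves the first statement, and it gives $\operatorname{diam}D\le4\rho_P/M$.

Suppose that $D$ also meets $B(z,t)$ and that $t<\rho_P/4$. Then
$$d(z,z_P)\le t+\operatorname{diam}D+\rho_P/2\le\rho_P.$$
So $z\in P$, which implies $\rho_P\le h(z)\le t$, a contradiction. Hence $\rho_P\le4t$. •

### 4.3 The Selected Cell Is Almost a Line

Fix a 1-Lipschitz $f:\Gamma\to\mathbb R$ with $|f(Q)|\ge\Phi(Q)-\eta\rho$, and call $f(x)$ the level of $x$. The *private levels* of a stopping cell $D$ form the set $X_D=f(D)\setminus f(Q\setminus D)$. These sets are disjoint.

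Let $\nu$ be the measure that consists of $\mu$ restricted to $R$, together with a point mass $\Phi(D)-|X_D|$ at $z_D$ for each $D\in\mathcal D$. For an arc $\gamma\subseteq Q$, let $Y(\gamma)$ be the set of private levels that $\gamma$ attains.

**Proposition 14** *The total mass of $\nu$ is at most $5\eta\rho$. Moreover, let $\gamma\subseteq Q$ be an arc such that every stopping cell meeting $\gamma$ has diameter at most $\sigma$. Let $\gamma^\sigma$ be the set of points within distance $\sigma$ of $\gamma$. Then*
$$|f(\gamma)|\ge|Y(\gamma)|\ge\operatorname{diam}\gamma-\nu(\gamma^\sigma)-2\sigma.$$

**Proof** Let $\Sigma=\sum_{D\in\mathcal D}\Phi(D)+\mu(R)$. The sets $f(D)$, $D\in\mathcal D$, and $f(R)$ have total measure at most $\Sigma$. By (8), their union has measure at least $\Sigma-2\eta\rho$. So the levels that lie in exactly one of them have measure at least $\Sigma-4\eta\rho$. Discarding $f(R)$ gives $\sum|X_D|\ge\sum\Phi(D)-4\eta\rho$. Together with (8), this bounds the mass of $\nu$.

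For the second statement, let $x$ be one end of a diametral pair of $\gamma$. The 1-Lipschitz function $d(x,\cdot)$ maps $\gamma$ onto an interval of length $\operatorname{diam}\gamma$. Summing over the stopping cells that meet $\gamma$, we obtain
$$\operatorname{diam}\gamma\le\sum\Phi(D)+\mu(R\cap\gamma)\le\sum|X_D|+\nu(\gamma^\sigma).$$
These sets $X_D$ are disjoint and lie within $\sigma$ of the interval $f(\gamma)$. Hence $\sum|X_D|\le|Y(\gamma)|+2\sigma$. •

Let $\alpha$ be an arc that starts at $z_Q$ and stops when it first reaches distance $\rho/4$ from $z_Q$. Proposition 14 with $\sigma=4\rho/M$ shows that the interval $f(\alpha)$ has length at least $\rho/5$.

Call $z\in\Gamma$ *good* if $z\notin R$ and $\nu(B(z,t))\le\theta t$ for all $t>0$. We use the basic covering lemma [10, Theorem 1.2]: every family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover the union of the family. Apply it to the balls with $\nu(B(z,t))>\theta t$. The radii in the disjoint subfamily sum to at most $5\eta\rho/\theta$. Hence the levels of all points that are not good lie in a Borel set $E_0$ with
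$$|E_0|\le\eta\rho+50\eta\rho/\theta\le51\theta^2\rho. \tag{9}$$

Call $z$ *regular* if it is a good point of $\alpha$ whose level is at distance at least $\rho/40$ from both ends of $f(\alpha)$.

**Proposition 15** *Let $z$ be regular, let $s=f(z)$, and let $h(z)\le t\le\rho/100$.*

*(a) For all $x,y\in B(z,t)$ we have $d(x,y)\le|f(x)-f(y)|+\delta t/2$.*

*(b) Every level in $[s-t,s+t]$ is attained by a point of $\alpha\cap B(z,2t)$.*

**Proof** The ball $B(z,10t)$ lies in $B_0$. By Proposition 13, the stopping cells that meet it have diameter at most $160t/M\le\theta t$. Since $z$ is good, $\nu(B(z,11t))\le11\theta t$. So Proposition 14 gives
$$|f(\gamma)|\ge|Y(\gamma)|\ge\operatorname{diam}\gamma-13\theta t\qquad\text{for every arc }\gamma\subseteq B(z,10t). \tag{10}$$

Let $x\in B(z,t)$, and follow $\Gamma$ from $x$ until it first reaches distance $14\theta t$ from $x$. By (10), this arc attains a private level $s_x$. All points of $Q$ at that level lie in one stopping cell, which the arc meets. Consequently
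$$|s_x-f(x)|\le14\theta t,\ \text{ and every point of }Q\text{ at level }s_x\text{ is within }15\theta t\text{ of }x. \tag{11}$$

Now let $s'$ be any level with $|s'-s|\le2t$. Both $s_x$ and $s'$ belong to $f(\alpha)$, because $2t<\rho/40$. So $\alpha$ has a subarc $\beta$, read from level $s_x$ to level $s'$, whose image is exactly the interval between them. This interval has length at most $4t$.

By (11), $\beta$ starts within $15\theta t$ of $x$, and hence in $B(z,2t)$. If it left $B(z,10t)$, it would have an initial subarc in that ball of diameter at least $8t$, contrary to (10). Thus (10) applies to $\beta$, and $\operatorname{diam}\beta\le|s'-s_x|+13\theta t$. The last point $y'$ of $\beta$ has level $s'$ and satisfies
$$d(x,y')\le|s'-f(x)|+42\theta t.$$

Taking $x=z$ proves (b). For (a), take $s'=s_y$ and apply (11) to $y$. This gives $d(x,y)\le|f(x)-f(y)|+71\theta t$, and $71\theta\le\delta/2$. •

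We record two consequences for a regular point $z$ at level $s$ and for $x,y\in B(z,\rho/100)$. If $d(x,z)\ge h(z)$, apply (a) to $x$ and $z$ with $t=d(x,z)$. In all cases we obtain
$$d(x,z)\le\max\{h(z),\,2|f(x)-s|\}. \tag{12}$$
Applying (a) with $t=\max\{h(z),d(x,z),d(y,z)\}$ then gives
$$d(x,y)\le|f(x)-f(y)|+\delta\max\{h(z),\,|f(x)-s|,\,|f(y)-s|\}. \tag{13}$$

### 4.4 Constructing the Corridor

**Proposition 16** *Let a regular point $z$ lie in a cell $Q_w$ of generation 1, 2 or 3, and let $u$ be the predecessor of $w$ on $T$. Then every level within $2\rho_w$ of $f(z_w)$ lies strictly between $f(u)$ and $f(w)$.*

**Proof** Write $r=r_w$ and $\xi=10\delta r$. Since $w$ is calm and $u$ is earlier, $r\le d(u,w)\le16r$. Also $h(z)\le r$ and $20r\le1000\rho/M\le\rho/100$. By Proposition 15(a), distances in $B(z,20r)$ exceed differences of levels by at most $\xi$. This ball contains $u$, $w$ and $z_w$. By symmetry we may assume that $f(u)\ge f(w)$, so that $f(u)\ge f(w)+r-\xi$.

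Proposition 15(b) with $t=r$ gives a point $y\in B(z,2r)$ at level $f(w)+r/5$. Then $d(y,w)\le r/5+\xi\le r/4$. By the choice of $z_w$,
$$f(u)-f(z_w)\le d(z_w,u)\le d(y,u)\le f(u)-f(y)+\xi.$$
Hence $f(w)+r/5-\xi\le f(z_w)\le f(w)+r/4$. The claim follows because $2\rho_w=r/25$. •

**Theorem 17** *If (5) holds, then $T$ has a $\tau$-corridor with $\tau=d(T)/(64n)$.*

**Proof** The middle half of $f(\alpha)$ has length at least $\rho/10$. By (3) and (9), it contains a level $s_0\notin E_0$ such that $|E_0\cap I|\le\theta|I|$ for every open interval $I$ containing $s_0$. Let $z_0$ be a point of $\alpha$ at level $s_0$. It is regular. Let $Q_v$ be its cell of generation 1. Define
$$U=\{\text{cities within }17r_v\text{ of }v\},\qquad W=\Big(f(z_v)-\frac{\rho_v}4,\ f(z_v)+\frac{\rho_v}4\Big),\qquad E=E_0\cap W.$$

Since $W\subseteq(s_0-3\rho_v,s_0+3\rho_v)$, we have $|E|\le6\theta\rho_v\le\delta|W|$. For every $z\in Q_v$ we have $U\subseteq B(z,18r_v)\subseteq B(z,\rho/100)$. Applying (13) at $z_0$ with $y=z_v$ shows that
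$$\text{every }x\in B(z_0,\rho/100)\text{ with }f(x)\in W\text{ lies in }B(z_v,\rho_v)\subseteq Q_v. \tag{14}$$

*(C1).* By (14), a city $x\in U$ with level in $W$ is within $0.29r_v$ of $v$. So it is not earlier than $v$, and in particular $x\neq v_1$. Since $v$ is calm, the tour edges at $x$ have length at most $16r_v$. They are therefore local.

*(C2).* Local edges have width at most $34r_v=L|W|$. The edge entering $v$ is local, and its span contains $W$ by Proposition 16.

*(C3).* Let $s\in W\setminus E$. Proposition 15(b), at $z_0$ with $t=3\rho_v$, gives a point $z\in\alpha\cap B(z_0,6\rho_v)$ at level $s$. This point is good because $s\notin E_0$. Its level is at least $\rho/20-3\rho_v\ge\rho/40$ from the ends of $f(\alpha)$, so it is regular. By (14) it lies in $Q_v$.

Let $Q_{v'}$ and $Q_{v''}$ be its cells of generations 2 and 3. The edges entering $v'$ and $v''$ have their ends within $17r_v/M$ of $z$, so they are local. By Proposition 16, the three distinct edges entering $v$, $v'$ and $v''$ all pass $s$.

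Let $w$ be the latest of these three cities, and let $e$ be one of the first three local edges that pass $s$. The tail $x$ of $e$ is earlier than $w$. Hence $d(x,w)\ge r_w$, and so $d(x,z)\ge0.71r_w>h(z)$. By (12),
$$|e|\ge|f(x)-s|\ge r_w/4\ge\max\{h(z),\tau\}.$$
Since $s$ lies in the span of $e$ and $|e|\ge h(z)$, inequality (13) at $z$ implies (4). Thus $e$ is clean. •

### 4.5 Quality of the Local Optima

**Theorem 18** *The union of the CR neighborhood and the merge neighborhood has an exact search in $O(n^5)$ time. On every symmetric metric instance, each of its local optima satisfies*
$$d(T)\le\min\{10^{39},\,2\ln n\}\cdot\mathrm{OPT}.$$
*Moreover, suppose that each iteration applies the better of the moves found in Theorem 3 and Proposition 4. Then, on such an instance, a tour of length at most $10^{39}\cdot\mathrm{OPT}$ is reached from any initial tour within $O(n^2\log n)$ iterations.*

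**Proof** The search is given by Theorem 3 and Proposition 4, and the factor $2\ln n$ by Theorem 6.

Let $T$ be any tour with $d(T)>C\cdot\mathrm{OPT}$. If $\Delta(T)\ge d(T)/(4n)$, then Theorem 3 finds a CR move with gain at least $d(T)/(4n^2)$. Otherwise Proposition 5 shows that (5) holds. By Theorems 17 and 9, some merge move then has gain at least $\delta\, d(T)/(64n)$.

In both cases $T$ is not locally optimal, and one iteration multiplies its length by $1-\Omega(n^{-2})$. Every tour has length at most $n\cdot\mathrm{OPT}/2$, which gives the bound on the number of iterations. •

## 5 Size of the Neighborhood

Both of our neighborhoods have exponentially many members. In this section, we show that polynomial size is not enough, even if a move may change any number of edges. Moves that change few edges are handled by the girth argument of Chandra et al. [3]. A random construction handles the others.

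**Theorem 19** *Fix an integer $k\ge1$. A neighborhood with at most $n^k$ members has locality gap $\Omega(n^{1/(48k+49)})$.*

**Proof** Put $p=2k+2$, $\Lambda=n^{1/(24p+1)}$ and $N=\lceil n/\Lambda\rceil$. Let $n$ be large. Implied constants may depend on $k$.

Fix a tour $T$, and color its cities independently and uniformly with $N$ colors. Identifying the cities of each color turns $T$ into a connected multigraph $H$. Call a cycle *short* if it has at most $24p$ edges. Loops and parallel pairs count as cycles.

A short cycle of $H$ consists of $i\le24p$ subpaths of $T$, joined through $i$ disjoint pairs of equally colored cities. For each $i$ there are $O(n^i)$ candidates, each present with probability at most $N^{-i}$. So the expected number of short cycles is $O(\Lambda^{24p})=O(n/\Lambda)$. With probability at least $1/2$, their number is $O(n/\Lambda)$.

Give a new color of its own to every city that is an end of an edge on a short cycle. Call the resulting multigraph $H'$. A short cycle of $H'$ would be a closed trail in $H$, and hence a union of short cycles of $H$. All of its cities would have been recolored, so it would be a short cycle of $T$. Thus $H'$ has no short cycle.

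Let $d(u,v)$ be the distance in $H'$ between the colors of $u$ and $v$. Then $d(T)=n$. Doubling a spanning tree of $H'$ shows that $\mathrm{OPT}=O(n/\Lambda)$ with probability at least $1/2$. It remains to show that $T$ is locally optimal with probability $1-o(1)$.

Consider a neighbor $T'$ that replaces $m$ edges of $T$ by $m$ new edges. If it is shorter than $T$, then its new edges have total length less than $m$.

*Case 1: $m\le12p$.* Replace the new edges by shortest paths in $H'$. Add these paths and the deleted edges modulo 2. The result has even degrees and fewer than $24p$ edges. It is nonempty, because the paths have fewer than $m$ edges in all. So it contains a short cycle, which is impossible.

*Case 2: $m>12p$.* Call a new edge *lucky* if the original colors of its ends are equal or adjacent in $H$. Every other new edge has length at least 2. So if $T'$ is shorter than $T$, more than half of its new edges are lucky. Each new edge touches at most two others. There are then at least $(m/2-3p)^p\ge(m/4)^p$ ordered $p$-tuples of disjoint lucky edges.

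Fix $p$ disjoint new edges, and let $Z$ be the set of their ends. If $(u,v)$ is lucky, then either $u$ and $v$ have the same color, or some *witness* edge of $T$ has ends with the colors of $u$ and $v$.

Suppose that the witnesses use $j\le2p$ cities outside $Z$. Each of these cities is adjacent on $T$ to another of them or to a city of $Z$. So the witnesses can be chosen in $O(n^{j/2})$ ways. For each choice, at least $p+j$ cities are required to share their color with another specified city. This has probability at most $N^{-(p+j)/2}$. Hence all $p$ edges are lucky with probability
$$O(\Lambda^{3p/2}n^{-p/2})=O(n^{-k-15/16}).$$
There are at most $m^p$ tuples. By Markov's inequality, $T'$ is shorter than $T$ with probability $O(n^{-k-15/16})$.

A union bound over the at most $n^k$ neighbors shows that $T$ is locally optimal with probability $1-o(1)$. Some coloring therefore gives a local optimum with $d(T)/\mathrm{OPT}=\Omega(\Lambda)$. If positive distances are required, add $1/n$ to every distance between distinct cities. This adds 1 to the length of every tour. •

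The gains of independent moves add up, so compounding them does not change the local optima [8], [16]. Theorem 19 therefore also applies to independent compounding of any polynomial family of moves.

## 6 Summary

We have shown that a distance-independent neighborhood for the symmetric metric TSP can have both an exact polynomial search and a constant locality gap. Polynomial size cannot achieve this, and neither can independent compounding of polynomially many moves. In our construction, compounded reinsertions bound a local optimum by twice a greedy tree. If the tour is still too long, it must run several times along an almost straight part of the space, and a merge move shortens it there.

We have not tried to optimize the constant $10^{39}$, and for practical values of $n$ the informative bound is $2\ln n$. Three questions remain open: the true locality gap of this neighborhood, whether a constant gap is possible when the search must return a shortest neighbor, and whether the construction extends to vehicle routing with capacity and distance constraints.

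## References

[1] R.K. Ahuja, Ö. Ergun, J.B. Orlin, and A.P. Punnen, A survey of very large-scale neighborhood search techniques, *Discrete Applied Mathematics* 123 (2002) 75-102.

[2] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *Journal of the ACM* 45 (1998) 753-782.

[3] B. Chandra, H. Karloff, and C. Tovey, New results on the old k-opt algorithm for the traveling salesman problem, *SIAM Journal on Computing* 28 (1999) 1998-2029.

[4] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976.

[5] R.K. Congram, C.N. Potts, and S.L. van de Velde, An iterated dynasearch algorithm for the single-machine total weighted tardiness scheduling problem, *INFORMS Journal on Computing* 14 (2002) 52-67.

[6] G.C. David and R. Schul, A sharp necessary condition for rectifiable curves in metric spaces, arXiv:1902.04030.

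[7] V.G. Deineko and G.J. Woeginger, A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem, *Mathematical Programming* 87 (2000) 519-542.

[8] Ö. Ergun, J.B. Orlin, and A. Steele-Feldman, Creating very large scale neighborhoods out of smaller ones by compounding moves, *Journal of Heuristics* 12 (2006) 115-140.

[9] G. Gutin, Exponential neighbourhood local search for the traveling salesman problem, *Computers and Operations Research* 26 (1999) 313-320.

[10] J. Heinonen, *Lectures on Analysis on Metric Spaces*, (Springer, New York, 2001).

[11] S. Hougardy, F. Zaiser, and X. Zhong, The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem, *Operations Research Letters* 48 (2020) 401-404.

[12] M. Imase and B.M. Waxman, Dynamic Steiner tree problem, *SIAM Journal on Discrete Mathematics* 4 (1991) 369-384.

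[13] D.S. Johnson, C.H. Papadimitriou, and M. Yannakakis, How easy is local search?, *Journal of Computer and System Sciences* 37 (1988) 79-100.

[14] P.W. Jones, Rectifiable sets and the traveling salesman problem, *Inventiones Mathematicae* 102 (1990) 1-15.

[15] C.H. Papadimitriou and K. Steiglitz, On the complexity of local search for the traveling salesman problem, *SIAM Journal on Computing* 6 (1977) 76-83.

[16] C.N. Potts and S.L. van de Velde, Dynasearch - Iterative local improvement by dynamic programming: Part I, The traveling salesman problem, Technical Report, University of Twente, 1995.

[17] D.J. Rosenkrantz, R.E. Stearns, and P.M. Lewis II, An analysis of several heuristics for the traveling salesman problem, *SIAM Journal on Computing* 6 (1977) 563-581.

[18] R. Schul, Subsets of rectifiable curves in Hilbert space - the analyst's TSP, *Journal d'Analyse Mathématique* 103 (2007) 331-375.

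[19] X. Zhong, On the approximation ratio of the k-Opt and Lin-Kernighan algorithm, arXiv:1909.12755.
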